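# Global Optimization of the Trimmed Marginal Likelihood for Robust Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process regression can be made robust by discarding the $k$ observations whose removal leaves the largest marginal likelihood. Projected gradient descent for this problem is known to converge to a stationary point, but that point can be far from optimal. We propose a method with a global guarantee. For the squared exponential covariance in any fixed dimension $d$, and for arbitrary data, it discards at most $(1+\varepsilon)k$ observations and comes within a factor $1+\varepsilon$ of the optimal objective, with or without the log-determinant. Its runtime is $\mathrm{poly}(n)\exp(O((L\log L)^d))$, where $L$ is logarithmic in the number of inputs per length-scale cell and in the signal-to-noise ratio. This is polynomial for spread-out inputs and quasi-polynomial for arbitrary ones. We also show that, under Gap-ETH, time $\exp(\Omega((\log n)^{(d-1)/2}))$ is necessary for $d\ge4$. Finally, for any covariance function, we give an approximation scheme that discards exactly $k$ observations, with a runtime governed by the effective dimension.

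## 1 INTRODUCTION

A few corrupted responses are enough to ruin a Gaussian process (GP) fit. Andrade and Takeda [2023] therefore proposed to keep only the $n-k$ observations with the largest marginal likelihood. To search for them, they drop the log-determinant and apply projected gradient descent (PGD) to a sparsity-constrained quadratic problem. Their Theorem 1 states that every PGD sequence converges to a stationary point at a locally linear rate.

That theorem does not say how good the stationary point is. As we show in Section 3.1, its value can exceed the optimum by a factor of order $n$. General results on sparse optimization give global guarantees only if the number of discarded points is multiplied by a condition number. For GPs this number grows linearly with the density of the inputs, so the guarantee may require discarding all data.

In this work, we strengthen convergence to a stationary point to convergence to a nearly globally optimal one (Theorem 1, Section 4.3). The improvement comes from a new starting point. The same method also handles the marginal likelihood with its log-determinant.

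The main step is a locality property. Up to a factor $1+\varepsilon$, the objective of any subset of the data is a sum of objectives over small overlapping windows (Section 4.2). The window size grows only polylogarithmically with the condition number.

Theorem 1 allows a small excess in the number of discarded points. Section 5 removes this excess when the effective dimension is small. Section 6 shows that the quasi-polynomial worst-case runtime cannot be avoided.

## 2 RELATED WORK

For robust GPs, the closest guarantee is due to Ament et al. [2024]. They learn point-specific noise variances and prove a constant-factor guarantee for a greedy method. It requires a diagonally dominant covariance matrix and a bound on the norm of the responses. We need neither assumption.

**Sparse Optimization** The PGD iteration is iterative hard thresholding. With sparsity $O(\kappa^2k)$, where $\kappa$ is a restricted condition number, it reaches the best $k$-sparse value up to any additive error [Jain et al., 2014]. Axiotis and Sviridenko [2022] achieve this with sparsity $O(\kappa k)$. Assuming a version of the Small-Set Expansion Hypothesis, Lin et al. [2026] show that no smaller power of $\kappa$ is possible for general least squares. For the squared exponential covariance and a fixed relative error, we obtain in polynomial time a factor that is polylogarithmic in the input density, whereas $\kappa$ can be linear in it. The methods of Bienstock and Chen [2024] and Bhathena et al. [2026] rely on small treewidth, while the matrices here are dense.

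**Trimmed Linear Regression** Fitting random subsamples is classical [Fischler and Bolles, 1981]. Berman and Karpinski [2002] use it to trade runtime against the number of discarded linear equations. Mount et al. [2014] approximate least trimmed squares in both the objective and the number of retained points. The cost of such methods grows with the number of parameters, and in our setting even the effective dimension can be of order $n$. We use subsampling only inside a window. Its analysis adapts leave-one-out arguments of Cohen et al. [2015] and Mourtada and Rosasco [2022].

**Other Tools** The randomly shifted grid is due to Hochbaum and Maass [1985]. The description of the Gaussian Hilbert space by entire functions is from Steinwart et al. [2006]. Section 5 uses an exchange argument from optimal design [Fedorov, 1972, Madan et al., 2019]. For the quadratic term alone, weighted subsets of the size used there were constructed by Kacham and Woodruff [2020]. The interpolant in our lower bound is a blending construction in the sense of Gordon [1971].

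## 3 PROBLEM SETTING

We observe inputs $x_1,\dots,x_n\in\mathbb R^d$ and responses $y\in\mathbb R^n$, with $n\ge 2$. As in the theorem of Andrade and Takeda [2023], the hyper-parameters are fixed. Rescaling makes the length-scales and the noise variance equal to one, so that

$$K_{ij}=\rho\, e^{-|x_i-x_j|^2/2}, \tag{1}$$

where $\rho=\eta/\sigma^2$ is the ratio of signal variance to noise variance. For $S\subseteq[n]$ and $\beta\in\{0,1\}$, let

$$Q(S)=y_S^T(K_S+I)^{-1}y_S,\qquad \Gamma(S)=\log|K_S+I|,\qquad F(S)=Q(S)+\beta\,\Gamma(S).$$

These functions are non-negative and non-decreasing in $S$. Given $0\le k<n$, we define

$$\mathrm{OPT}=\min\{F(S):|S|=n-k\}, \tag{2}$$

and denote a minimizer by $S_*$.

For $\beta=1$, we have $F(S)=-2\log p(y_S)-|S|\log(2\pi\sigma^2)$ in the original units. Hence (2) is the trimmed marginal likelihood problem.

For $\beta=0$, (2) is equivalent to the problem treated by PGD:

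$$\text{minimize } h(b):=(y+b)^T(K+I)^{-1}(y+b)\quad\text{subject to }\|b\|_0\le k. \tag{P}$$

Indeed, let $T=[n]\setminus S$. By the Schur complement formula, the minimum of $h$ over vectors supported on $T$ equals $Q(S)$. It is attained at

$$b_S=0,\qquad b_T=K_{TS}(K_S+I)^{-1}y_S-y_T. \tag{3}$$

A PGD step keeps the entries of $b-\nabla h(b)/c$ that are largest in magnitude, where $c=2/\lambda_{\min}(K+I)$.

Our runtimes involve two quantities. Let $\mu\le n$ be the largest number of inputs in a closed axis-parallel unit cube, and put

$$L=3+\log\big(\mu(1+\rho)\big).$$

The effective dimension of $S$ is $D(S)=\operatorname{tr}K_S(K_S+I)^{-1}$, and we set $D=\max\{1,D([n])\}$. Runtime upper bounds count arithmetic operations and evaluations of $\exp$ and $\log$.

### 3.1 STATIONARY POINTS CAN BE POOR

Suppose that $k\ge2$ outliers share one location, and all other inputs are far from them and from each other. For $\rho=1$, the limiting covariance is $K=\operatorname{diag}(\mathbf 1\mathbf 1^T,I)$. Give the outliers the response $(k+1)/3$. Give $k'\ge k$ other points the response $1$, and the rest $0$.

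Run PGD from $b=0$ with sparsity level $k'$. Before every projection, the outlier entries equal $-1/3$, while the $k'$ other nonzero entries are at most $-1/2$. The outliers are therefore never discarded, and $h\ge k(k+1)/9$ throughout. In contrast, the optimum of (P) is at most $k'/2$. For $k$ proportional to $n$, the ratio is of order $n$.

## 4 OPTIMIZATION

We first describe a routine whose cost is exponential in the effective dimension. We then show that it suffices to apply it to windows of small effective dimension. All proofs are in the supplement material.

### 4.1 TRIMMING WITH A WEIGHTED FIT

Given weights $\omega\in[0,\infty)^n$, fit the GP with noise variance $1/\omega_i$ at point $i$, ignoring points of weight zero. Let $r_i$ be the residual and $v_i$ the posterior variance of the latent function at $x_i$. We write $\mathrm{Trim}(\omega,j)$ for the set that remains after discarding the $\min\{j,n\}$ points with the largest scores $r_i^2+\beta v_i$.

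**Proposition 1.** *Let $K$ be any positive semi-definite matrix, $\varepsilon\in(0,1]$, and $s\ge0$ an integer. Let $N_1,\dots,N_n$ be independent Poisson variables with mean*

$$p=\frac{25D\lceil\log(6/\varepsilon)\rceil}{\varepsilon(s+1)}.$$

*Then $F(\mathrm{Trim}(N/p,k+s))\le(1+\varepsilon)\mathrm{OPT}$ with probability at least $\frac{\varepsilon}{6}e^{-pk}$.*

The next bound is a standard consequence of the Taylor expansion of the covariance function.

**Proposition 2.** *Assume (1). If the inputs indexed by $S$ lie in a cube of side $H\ge\sqrt L$, then $D(S)\le C_d(H\sqrt L)^d$.*

### 4.2 LOCALITY OF THE MARGINAL LIKELIHOOD

For $\delta\in(0,1]$ and a constant $c$, set

$$a=c^3\sqrt L\log L,\qquad H=60\,d\,a/\delta^2 .$$

A shift $z\in[0,H)^d$ partitions $\mathbb R^d$ into the cubes $B=z+Hj+[0,H)^d$, $j\in\mathbb Z^d$. We call $B^+=z+Hj+[-a,H+a)^d$ the window of $B$, and write $S\cap B^+$ for $\{i\in S:x_i\in B^+\}$.

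**Proposition 3.** *Assume (1), and let $c$ be sufficiently large, depending only on $d$ and $\delta$. Then, for all inputs, all responses and all $S\subseteq[n]$:*

*(i) For a uniformly random shift, $\mathbb E\sum_BF(S\cap B^+)\le(1+\delta/3)F(S)$.*

*(ii) For every shift, $F(S)\le(1+\delta)\sum_BF(S\cap B^+)$.*

Part (ii) holds for all shifts and subsets simultaneously. This matters because the subset will be chosen after the shift.

### 4.3 PROPOSED METHOD

Algorithm 1 solves the problem in each window for each possible number of outliers. It then distributes the trimming budget among the windows. The parameter $\tau$ bounds the relative excess of discarded points.

---

**Algorithm 1: Windowed Trimming**

**Input:** data, $k$, accuracy $\varepsilon$, excess $\tau\ge\varepsilon$. **Output:** set of inliers $S$.

Set $\delta=\varepsilon/8$. Repeat the following $\lceil10/\delta\rceil$ times, and return the set with the smallest $F$.

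1. Draw a uniformly random shift.
2. For each non-empty window $B^+$ and each $j$ from $0$ to its number of inputs, apply Proposition 1 to the data in $B^+$, with $(j,\lfloor\tau j/2\rfloor,\delta)$ in place of $(k,s,\varepsilon)$. Make $\lceil\frac6\delta e^{pj}\log(6\cdot2^dn)\rceil$ independent draws, and keep the best set $S_{B,j}$.
3. By dynamic programming, choose $(j_B)$ minimizing $\sum_BF(S_{B,j_B})$ subject to $\sum_Bj_B\le(1+\delta)k$.
4. Form $S$ by removing every point that is discarded in at least one of the chosen window solutions.

---

**Theorem 1.** *Assume (1), and fix $d$, $\varepsilon\in(0,1]$ and $\beta\in\{0,1\}$. For all inputs, all responses, all $k$ and all $\tau\ge\varepsilon$, Algorithm 1 uses*

$$n^{O(1)}\exp\!\big(C_{d,\varepsilon}(L\log L)^d/\tau\big)$$

*operations and discards at most $(1+\tau)k$ points. With probability at least $2/3$,*

$$F(S)\le(1+\varepsilon)\,\mathrm{OPT}.$$

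*For $\beta=0$, start PGD at (3) with sparsity level $n-|S|$. It converges to a stationary point at a locally linear rate. On the same event, all iterates and their limit satisfy*

$$h(b)\le(1+\varepsilon)\min_{\|b'\|_0\le k}h(b').$$

We highlight three consequences.

- **Spread-out inputs.** If $\mu$ and $\rho$ are at most polylogarithmic in $n$, the choice $\tau=\varepsilon$ gives polynomial time in every fixed dimension. This includes designs whose effective dimension is of order $n$.
- **Arbitrary inputs.** If $\rho\le n^{O(1)}$, the choice $\tau=\varepsilon$ gives time $\exp(O((\log n\log\log n)^d))$.
- **Polynomial time for all data.** The choice $\tau=\max\{\varepsilon,(L\log L)^d/\log n\}$ always gives polynomial time. For fixed $\rho$, the condition number of $K+I$ is of order $\mu$, so this excess is polylogarithmic in the condition number.

## 5 EXACT TRIMMING RATIO

If exactly $k$ points must be discarded, we replace random weights by an explicit family. Let $N=\lceil92D/\varepsilon\rceil$. Let $\mathcal W$ consist of all sums of $N-1$ vectors of the form $(n/m)e_i$, with $i\in[n]$ and $m\in[nN+1]$. Repetitions are allowed.

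**Theorem 2.** *Let $K$ be any positive semi-definite matrix, $\beta\in\{0,1\}$ and $\varepsilon\in(0,1]$. Some $\omega\in\mathcal W$ satisfies $F(\mathrm{Trim}(\omega,k))\le(1+\varepsilon)\mathrm{OPT}$. Hence (2) can be approximated within a factor $1+\varepsilon$, deterministically, in $(n/\varepsilon)^{O(D/\varepsilon)}$ operations.*

By Proposition 2, this is quasi-polynomial for (1) when $\rho\le n^{O(1)}$ and the inputs have polylogarithmic diameter. For $\beta=0$, the PGD conclusion of Theorem 1 then holds at the original sparsity level $k$.

## 6 ANALYSIS OF THE RUNTIME

Here we show that the worst-case runtime in Theorem 1 cannot be made polynomial. We assume the randomized Gap Exponential Time Hypothesis (Gap-ETH) [Dinur, 2016, Manurangsi and Raghavendra, 2017]. Through the standard linear-size gap-preserving reductions to bounded-degree Max-Cut [Papadimitriou and Yannakakis, 1991, Alimonti and Kann, 2000], it implies the following statement, which is all we use.

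**(H)** *There are $\alpha,c_0\in(0,1]$ such that no randomized algorithm with runtime $2^{c_0M}$ solves the following problem. Given an integer $u$ and a simple graph with $M$ vertices and maximum degree three, distinguish (YES) some bipartition leaves at most $u$ edges uncut, from (NO) every bipartition leaves at least $u+\alpha M$ edges uncut.*

**Theorem 3.** *Assume (H), and fix $d\ge4$ and $\beta\in\{0,1\}$. There is $\tau>0$ such that, for every $C_*\ge1$, there is $c>0$ with the following property. No randomized algorithm with runtime*

$$\exp\!\big(c(\log n)^{(d-1)/2}\big)$$

*finds, on every instance and with probability at least $2/3$, a set $S$ with $n-|S|\le(1+\tau)k$ and $F(S)\le C_*\mathrm{OPT}$. This holds already for (1) with $\rho=1$ and responses in $\{-1,0,1\}$.*

Thus, for $d\ge4$ and a small fixed excess, the best possible power of $\log n$ in the exponent lies between $(d-1)/2$ and $d$.

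## 7 CONCLUSIONS

We showed that the trimmed marginal likelihood with the squared exponential covariance can be optimized globally, up to small relative errors in the objective and the trimming ratio, without assumptions on the data. Started from the resulting set, PGD keeps its convergence guarantee and gains a guarantee on the value of its limit. For $d\ge4$, the worst-case complexity is $\exp((\log n)^{\Theta(d)})$, with the lower bound conditional on Gap-ETH.

Our results are theoretical, and the constants are large. They concern fixed hyper-parameters. It remains open whether a small excess is achievable in polynomial time for arbitrary inputs when $d\le3$.

---

# Supplement Material

## A WEIGHTED FITS AND PROOF OF PROPOSITION 1

Write $K_{ij}=\phi_i^T\phi_j$ with $\phi_i\in\mathbb R^n$. For a pair $q=(w,\Sigma)$ with $\Sigma\succ0$, define the non-negative quantities

$$R(q)=|w|^2+\beta(\operatorname{tr}\Sigma-n-\log|\Sigma|),\qquad \ell_i(q)=(y_i-\phi_i^Tw)^2+\beta\,\phi_i^T\Sigma\phi_i ,$$

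and let

$$F(\omega)=\min_q\Big\{R(q)+\sum_i\omega_i\ell_i(q)\Big\}. \tag{4}$$

Put $A_\omega=I+\sum_i\omega_i\phi_i\phi_i^T$. The minimum is attained at $q_\omega=(w_\omega,A_\omega^{-1})$, where $w_\omega=A_\omega^{-1}\sum_i\omega_iy_i\phi_i$. The covariance part of the minimum is $\beta\log|A_\omega|$. Thus $F(\mathbf 1_S)=F(S)$, and $\ell_i(q_\omega)=r_i^2+\beta v_i$ is the score of Section 4.1. We write $q_*$ for the minimizer at $\omega=\mathbf 1_{S_*}$.

Since Trim keeps the smallest scores, (4) gives

$$F(\mathrm{Trim}(\omega,j))\le R(q_\omega)+\sum_{i\in G}\ell_i(q_\omega)\qquad\text{whenever }|G|\ge n-j. \tag{5}$$

Now let $\omega'=\omega+te_i$ with $t\ge-\omega_i$. The Sherman–Morrison formula and the determinant lemma give

$$r_i'=\frac{r_i}{1+tv_i},\qquad v_i'=\frac{v_i}{1+tv_i},\qquad w_{\omega'}-w_\omega=\frac{t\,r_iA_\omega^{-1}\phi_i}{1+tv_i}, \tag{6}$$

$$F(\omega')-F(\omega)=\frac{t\,r_i^2}{1+tv_i}+\beta\log(1+tv_i). \tag{7}$$

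Finally, $D(\omega):=\operatorname{tr}(I-A_\omega^{-1})=\sum_i\omega_iv_i$ is concave and non-decreasing in $\omega$, and $D(\mathbf 1_S)=D(S)$. Each $v_i$ is non-increasing in $\omega$.

**Proof of Proposition 1.** Condition on $N_i=0$ for all $i\notin S_*$. This event has probability $e^{-pk}$. Let $\omega=N/p$ and $\delta=\varepsilon/8$, and define

$$G=\{i\in S_*:v_i\le\delta p\},\qquad X=R(q_\omega)+\sum_{i\in G}\ell_i(q_\omega).$$

Since $\mathbb E\omega=\mathbf 1_{S_*}$, inserting $q_*$ into (4) gives $\mathbb EF(\omega)\le\mathrm{OPT}$. For $i\in S_*$ and $g\ge0$, the Poisson distribution satisfies $\mathbb E[\omega_ig(\omega)]=\mathbb E\,g(\omega+e_i/p)$. With (6), this yields

$$\mathrm{OPT}\ge\mathbb E\Big[R(q_\omega)+\sum_{i\in S_*}\frac{\ell_i(q_\omega)}{(1+v_i/p)^2}\Big]\ge\frac{\mathbb EX}{(1+\delta)^2}.$$

Hence $\mathbb EX\le(1+\varepsilon/3)\mathrm{OPT}$. By Markov's inequality, $X\le(1+\varepsilon)\mathrm{OPT}$ with probability at least $\varepsilon/3$.

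Next we bound $|S_*\setminus G|$. Let $J=\lceil\log(6/\varepsilon)\rceil$, and write $N$ as a sum of $J$ independent Poisson vectors with mean $p/J$ on $S_*$. Let $\tilde\omega$ be one summand divided by $p$, with variances $\tilde v_i\ge v_i$. The Poisson identity and concavity give

$$D\ge\mathbb ED(\tilde\omega)=\frac1J\sum_{i\in S_*}\mathbb E\frac{\tilde v_i}{1+\tilde v_i/p}\ge\frac{\delta p}{J(1+\delta)}\,\mathbb E\,\#\{i\in S_*:\tilde v_i>\delta p\}.$$

The expected count is therefore at most $9(s+1)/25<(s+1)/e$. If $|S_*\setminus G|\ge s+1$, the count is at least $s+1$ for each of the $J$ independent summands. This has probability at most $e^{-J}\le\varepsilon/6$.

With conditional probability at least $\varepsilon/6$, we thus have both $X\le(1+\varepsilon)\mathrm{OPT}$ and $|G|\ge n-k-s$. Now apply (5). ∎

## B PROOFS OF PROPOSITIONS 2 AND 3

**Proof of Proposition 2.** First suppose that the inputs lie in a ball of radius $\sqrt L$, which we center at the origin. There are at most $\mu(3\sqrt L)^d$ of them. Split

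$$K_{ij}=\rho\,e^{-|x_i|^2/2}e^{-|x_j|^2/2}\sum_{t\ge0}\frac{(x_i^Tx_j)^t}{t!}$$

into the terms $t<J$ and $t\ge J$, where $J=\lceil(d+8)L\rceil$. Both parts are positive semi-definite. The first has rank at most $J^d$. The diagonal entries of the second are at most $\rho L^J/J!\le\rho e^{-J}$, so its trace is at most one. Weyl's inequality gives $D(S)\le J^d+1$.

The function $D(S)=\sum_{i\in S}v_i$ is subadditive over partitions of $S$, because variances increase when points are removed. The cube is covered by $O((H/\sqrt L)^d)$ such balls, and the claim follows. ∎

In the rest of this section, $C$ denotes constants depending only on $d$ and $\delta$. The symbol $o(1)$ denotes a quantity that tends to zero as $c\to\infty$, uniformly over all data, $\rho$, subsets and shifts. Note that

$$(1+3a/H)^d\le1+\delta^2/10. \tag{8}$$

**Proof of Proposition 3(i).** Let $U_1,U_2,\ldots\subseteq S$ be groups whose inputs are at distance at least $a$ from those of the other groups. Let $U$ be their union, and $K'$ the block-diagonal part of $K_U$. Summing each row over unit cubes gives

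$$\|K\|\le C\rho\mu,\qquad \|K_U-K'\|\le e_0:=C\rho\mu e^{-a^2/4}.$$

Both $I+K_U$ and $I+K'$ dominate $I$, so each is at most $1+e_0$ times the other. Therefore

$$\sum_jQ(U_j)\le(1+e_0)Q(U),\qquad\sum_j\Gamma(U_j)\le\Gamma(U)+|U|e_0 .$$

Moreover, $\Gamma(U)\ge\operatorname{tr}K_U/(1+\|K\|)\ge|U|\rho/(1+C\rho\mu)$. Hence $|U|e_0\le Ce^{2L-a^2/4}\Gamma(U)$, and

$$\sum_jF(U_j)\le(1+o(1))F(U)\le(1+o(1))F(S). \tag{9}$$

Let $g(z)=F(S\cap(z+[0,H+2a)^d))$. The expectation in (i) equals $H^{-d}\int_{\mathbb R^d}g$. By (9), for every $z$,

$$\sum_{j\in\mathbb Z^d}g(z+(H+3a)j)\le(1+o(1))F(S).$$

Integrating over $z\in[0,H+3a)^d$ and using (8) proves (i). ∎

For part (ii) we use the Hilbert space of the covariance (1). With $\hat f(\xi)=\int f(x)e^{-\mathrm i\xi\cdot x}dx$, its norm is

$$\|f\|^2=\frac{1}{\rho(2\pi)^{3d/2}}\int|\hat f(\xi)|^2e^{|\xi|^2/2}d\xi .$$

We need three standard facts. First,

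$$Q(S)=\min_f\Big\{\|f\|^2+\sum_{i\in S}(y_i-f(x_i))^2\Big\}. \tag{10}$$

Second, let $Z\sim N(0,I_d)$. If $\hat f$ vanishes outside a set $E$, Cauchy–Schwarz gives

$$|f(x)|^2\le\rho\,\mathbb P(Z\in E)\,\|f\|^2 . \tag{11}$$

Third, let $g$ be entire, with $\int|g(x+\mathrm iu)|^2dx$ bounded on bounded sets of $u$. By the Paley–Wiener theorem, $g(\cdot+\mathrm iu)$ has Fourier transform $\hat g(\xi)e^{-u\cdot\xi}$. Plancherel's identity and integration in $u$ then give, for a constant $c_\rho>0$ depending on $\rho$ and $d$,

$$\|g\|^2=c_\rho\iint|g(x+\mathrm iu)|^2e^{-2|u|^2}dx\,du\ \ge\ c_\rho\int|g(x)|^2dx . \tag{12}$$

**Proof of Proposition 3(ii).** Fischer's determinant inequality and monotonicity give

$$\Gamma(S)\le\sum_B\Gamma(S\cap B)\le\sum_B\Gamma(S\cap B^+).$$

It remains to show $Q(S)\le(1+o(1))\Lambda$, where $\Lambda=\sum_BQ(S\cap B^+)$. We do so by gluing the local fits with a partition of unity that consists of entire functions.

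*Construction.* Put $\xi_0=c\sqrt L$ and $\lambda=c\,\xi_0$, so that $a=c\lambda\log L$. Let $f_B$ attain (10) for $S\cap B^+$; it is zero if that set is empty. Let $g_B$ be obtained by restricting $\hat f_B$ to $|\xi|\le\xi_0$. Then $\|g_B\|\le\|f_B\|$.

Let $X=\lambda Y+Z$, where the coordinates of $Y$ are independent of each other and of $Z$, with density proportional to $e^{-\cosh t}$. Let $\psi$ be the density of $X$, and define

$$\chi_B=\mathbf 1_B*\psi,\qquad g=\sum_B\chi_Bg_B .$$

The sum defining $g$ is finite. The functions $\chi_B$ are entire. On $\mathbb R^d$ they are non-negative and sum to one.

*The norm of $g$.* We have $\sum_B|\chi_B(x+\mathrm iu)|\le m(u):=\int|\psi(t+\mathrm iu)|\,dt$. Placing the imaginary shift on the Gaussian factor of $\psi$ shows that $m(u)\le e^{|u|^2/2}$ for all $u$. For $|u|\le4\xi_0=4\lambda/c$, we may instead place it on the other factor, which is analytic there. This gives

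$$m(u)\le\left(\frac{\int e^{-\cosh t\,\cos(4/c)}dt}{\int e^{-\cosh t}dt}\right)^{d}=1+o(1).$$

By Cauchy–Schwarz, $|g(x+\mathrm iu)|^2\le m(u)^2\sum_B|g_B(x+\mathrm iu)|^2$. So the region $|u|\le4\xi_0$ contributes at most $(1+o(1))\sum_B\|g_B\|^2$ to (12).

For $|u|>4\xi_0$, the frequency restriction gives

$$m(u)^2e^{-2|u|^2}\int|g_B(x+\mathrm iu)|^2dx\le e^{-|u|^2+2\xi_0|u|}\int|g_B(x)|^2dx\le e^{-|u|^2/2}\int|g_B(x)|^2dx .$$

By the inequality in (12), this region contributes $o(1)\sum_B\|g_B\|^2$. Hence

$$\|g\|^2\le\sum_B\|f_B\|^2+o(1)\Lambda. \tag{13}$$

*The residuals of $g$.* For large $c$, both $\mathbb P(|Z|>\xi_0)$ and

$$\mathbb P(|X|_\infty\ge a)\le C\exp(-L^{c/2}/2)+Ce^{-a^2/8}$$

are at most $p_0:=Ce^{-c^2L/4}$. Every translate of a window contains at most $N_0:=\mu(H+2a+1)^d$ inputs. Since $\rho\mu\le e^L$, we have $(1+\rho N_0)p_0=o(1)$.

From $\chi_B(x)=\mathbb P(x-X\in B)$ we obtain

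$$\sum_i\chi_B(x_i)\le N_0,\qquad\sum_{i:\,x_i\notin B^+}\chi_B(x_i)\le N_0p_0,\qquad\sum_{B:\,x_i\notin B^+}\chi_B(x_i)\le p_0 . \tag{14}$$

Also, $\|K_{S\cap B^+}\|\le\rho N_0$ implies $\sum_{i\in S}y_i^2\le(1+\rho N_0)\Lambda$.

By Jensen's inequality,

$$\sum_{i\in S}(y_i-g(x_i))^2\le\sum_{i\in S}\sum_B\chi_B(x_i)\,(y_i-g_B(x_i))^2 .$$

Consider the right side with $f_B$ in place of $g_B$. The pairs with $x_i\in B^+$ contribute at most $\Lambda-\sum_B\|f_B\|^2$. By (11) and (14), the other pairs contribute at most

$$2p_0\sum_{i\in S}y_i^2+2N_0p_0\rho\sum_B\|f_B\|^2=o(1)\Lambda .$$

Again by (11) and (14),

$$\sum_{i,B}\chi_B(x_i)(f_B(x_i)-g_B(x_i))^2\le N_0\rho p_0\Lambda=o(1)\Lambda .$$

Minkowski's inequality now gives

$$\sum_{i\in S}(y_i-g(x_i))^2\le\Lambda-\sum_B\|f_B\|^2+o(1)\Lambda .$$

Adding (13) and using (10) completes the proof. ∎

## C PROOF OF THEOREM 1

*Discarded points and runtime.* At most $(1+\tau/2)(1+\delta)k\le(1+\tau)k$ points are discarded. Each input lies in at most $2^d$ windows, so at most $2^dn$ windows are non-empty. By Proposition 2, each has effective dimension $O((L\log L)^d)$. Since $j/(\lfloor\tau j/2\rfloor+1)\le2/\tau$, the exponent $pj$ in Step 2 is $O((L\log L)^d/\tau)$. Each draw, and all remaining work, takes polynomial time.

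*Objective value.* Let $j_B^*$ be the number of points outside $S_*$ that lie in $B^+$. Call a shift good if

$$\sum_Bj_B^*\le(1+\delta)k\qquad\text{and}\qquad\sum_BF(S_*\cap B^+)\le(1+\delta)\mathrm{OPT}.$$

The first sum is always at least $k$, and its mean is $(1+2a/H)^dk$. By (8) and Markov's inequality, the first condition fails with probability at most $\delta/10$. By Proposition 3(i), the second holds with probability at least $\delta/3$. So a shift is good with probability at least $\delta/5$, and some shift is good with probability at least $1-e^{-2}>5/6$.

Consider the first good shift. By Proposition 1 and a union bound, with probability at least $5/6$ all windows satisfy

$$F(S_{B,j_B^*})\le(1+\delta)F(S_*\cap B^+).$$

The budgets $(j_B^*)$ are feasible in Step 3. The set formed in Step 4 satisfies $S\cap B^+\subseteq S_{B,j_B}$. Proposition 3(ii) and monotonicity therefore give

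$$F(S)\le(1+\delta)\sum_BF(S_{B,j_B})\le(1+\delta)^3\,\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}.$$

*PGD.* The starting point (3) is feasible and has value $Q(S)$. A PGD step from $b$ minimizes

$$h(b)+\nabla h(b)^T(b'-b)+|b'-b|^2/\lambda_{\min}(K+I)$$

over feasible $b'$. This expression bounds $h(b')$ from above and equals $h(b)$ at $b'=b$. Hence $h$ never increases. Convergence and the local rate are Theorem 1 of Andrade and Takeda [2023], which involves $K$ only through the positive definite matrix $K+I$. ∎

## D PROOF OF THEOREM 2

Let $D_*=D(S_*)\le D$, and let $A_*,w_*,r_i^*,v_i^*$ denote the quantities at $\omega=\mathbf 1_{S_*}$. For every $q=(w,\Sigma)$,

$$R(q)+\sum_{i\in S_*}\ell_i(q)=F(S_*)+E_1+\beta E_2, \tag{15}$$

where

$$E_1=(w-w_*)^TA_*(w-w_*)\ge0,\qquad E_2=\operatorname{tr}(A_*\Sigma)-n-\log|A_*\Sigma|\ge0 .$$

We will find $\omega^-\in\mathcal W$, supported on $S_*$, whose fit satisfies

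$$E_1\le\varepsilon Q(S_*),\qquad E_2\le\varepsilon D_* . \tag{16}$$

Since $D_*\le\Gamma(S_*)$, the approximation guarantee then follows from (5) and (15), for both values of $\beta$. The runtime follows from $|\mathcal W|\le(n(nN+1))^N$ and $D\le n$.

If $D_*=0$, every weight vector supported on $S_*$ has fit $q_*$. So assume $D_*>0$. If $Q(S_*)=0$, then $y_{S_*}=0$ and $E_1=0$ automatically. Otherwise, (16) is invariant under scaling of $y$, and we scale so that $Q(S_*)=D_*$. In both cases, it suffices to take $\beta=1$ and prove $E_1+E_2\le\varepsilon D_*$.

*Choice of weights.* For $i\in S_*$, let $c_i=\ell_i(q_*)$, and put $\bar c=\sum_{i\in S_*}c_i\in[D_*,2D_*]$. Define

$$t_i=\frac{n}{\lfloor nNc_i/\bar c\rfloor+1},\qquad\text{so that}\qquad t_ic_i\le\frac{\bar c}N,\qquad\sum_{i\in S_*}\frac1{t_i}\le N+1 .$$

Among all sums of $N$ vectors $t_ie_i$ with $i\in S_*$, let $\omega$ maximize $F(\omega)$. Since $\sum_i\omega_ic_i\le\bar c$, inserting $q_*$ into (4) gives $F(\omega)\le F(S_*)$.

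By optimality of $w_\omega$,

$$|w_\omega|^2+\sum_i\omega_ir_i^2\le D_*+\sum_i\omega_i(r_i^*)^2 .$$

By concavity and $A_*\succeq I$,

$$\sum_i\omega_iv_i=D(\omega)\le D_*+\operatorname{tr}A_*^{-2}(A_\omega-A_*)\le D_*+\sum_i\omega_iv_i^* .$$

Adding these bounds yields

$$|w_\omega|^2+\sum_i\omega_i\ell_i(q_\omega)\le4D_* . \tag{17}$$

Among the $N$ summands of $\omega$, choose $t_je_j$ with the smallest value $z=t_j\ell_j(q_\omega)$. Then $Nz\le4D_*$ and $z\le1/4$. Moreover, $R(q_\omega)+Nz\le F(\omega)$. Let $\omega^-=\omega-t_je_j\in\mathcal W$, with fit $q^-$.

*Exchange.* By (7), $F(\omega)-F(\omega^-)\le z/(1-z)$. For $i\in S_*$, put $u_i=t_i\ell_i(q^-)$. Again by (7),

$$F(\omega^-+t_ie_i)-F(\omega^-)\ge u_i/(1+u_i).$$

Maximality of $\omega$ implies $u_i/(1+u_i)\le z/(1-z)$, that is, $u_i\le z/(1-2z)$. Consequently,

$$\sum_{i\in S_*}\ell_i(q^-)\le\frac{(N+1)z}{1-2z}=Nz+\frac{z(1+2Nz)}{1-2z}\le Nz+18Dz .$$

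*The term $R$.* The covariance part of $R(q_\omega)$ is $\sum_\lambda(1/\lambda-1+\log\lambda)$, summed over the eigenvalues $\lambda\ge1$ of $A_\omega$. It does not increase when weight is removed. By (6),

$$|w_{\omega^-}-w_\omega|\le t_j|r_j|\sqrt{v_j}/(1-z)\le z .$$

With (17), this gives $R(q^-)\le R(q_\omega)+4\sqrt{D_*}\,z+z^2\le R(q_\omega)+5Dz$. Altogether,

$$R(q^-)+\sum_{i\in S_*}\ell_i(q^-)\le F(\omega)+23Dz\le F(S_*)+\frac{92DD_*}{N}\le F(S_*)+\varepsilon D_* .$$

By (15), $E_1+E_2\le\varepsilon D_*$. ∎

## E PROOF OF THEOREM 3

We reduce from (H). The idea is that a line densely covered with zero responses acts as a linear constraint on the few points left out.

We may assume that $0\le u\le3M/2$ and that $M$ is large. Set $\tau=\alpha/100$. Constants denoted by $C$ depend only on $d$. The constants $C_1$ and $C_2$ are chosen below.

**Step 1: Embedding the graph.** Let $q=\lceil(C_1M)^{1/(d-1)}\rceil$. Place each vertex $a$ at an independent uniform point $x_a\in[q]^d$.

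Assign to each half-edge a direction in $[4]$, such that directions differ at each vertex and at the two ends of each edge. This can be done greedily, since each half-edge has at most three conflicts.

For an edge $(a,b)$, form a path $p_0=x_a,p_1,\dots,p_d=x_b$ by replacing the coordinates of $x_a$ with those of $x_b$, one at a time. Begin with the direction assigned at $a$ and end with the one assigned at $b$. We call the $p_j$ *nodes*. Each step of the path lies on an axis-parallel *line*. Label each coordinate of a node by the vertex from which it was taken.

For a given line, no node except the two ends of its step has the same labels on the $d-1$ fixed coordinates. To see this, distinguish two cases.

- If these labels include both $a$ and $b$, such a node lies on the same path. Its remaining label is $a$ or $b$, so it is one of the two ends.
- If they all equal $a$, such a node is $x_a$ or the neighbor of $x_a$ in the direction of the line. That neighbor is unique by the choice of directions. The case of $b$ is symmetric.

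Hence any other node lies on the line with probability at most $1/q$. If it has neither label $a$ nor $b$, the probability is $q^{-(d-1)}$. There are at most $2dM$ nodes, and at most $5d$ of them have a label $a$ or $b$.

Delete an edge if one of its lines contains a third node, or if the two ends of one of its steps coincide. This happens with probability at most $d\,(2d/C_1+(5d+1)/q)$. For large $C_1$, with probability at least $0.99$, at most $\alpha M/2$ edges are deleted.

Discard isolated vertices, and answer YES if no edge remains. The remaining nodes are distinct, the remaining lines are distinct, and each line contains exactly two nodes. A YES instance remains a YES instance. On the above event, every bipartition of a NO instance still leaves at least $u+\alpha M/2$ edges uncut.

**Step 2: The data.** For a large integer $C_2$, put

$$G=2C_2q,\qquad P=G^4,\qquad\xi_1=\pi G,\qquad\Theta=G^{-3}e^{\xi_1^2/2},\qquad W=2^{15G^2}\ge e^{\xi_1^2}.$$

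On each line $\gamma$, let $x_{\gamma,j}$ be the point with free coordinate $j/G$, for integers $|j|\le P/2$. These grid points include both nodes of the line.

On the first line of each edge, call $x_{\gamma,2}$ the *edge point*. It lies on no other line. Vertices and edge points are called *sites*, and their number is $N\le5M/2$. Grid points that are neither nodes nor edge points are called *anchors*.

Set $k=(N+u)W$. The observations are as follows.

- Each vertex has two groups of $W$ observations, with responses $0$ and $1$.
- Each edge point has two groups of $W$ observations, with responses $-1$ and $1$.
- Each anchor has $3k$ observations with response $0$.

Interior nodes carry no observations. We have $n=W\cdot\mathrm{poly}(M)$, and thus $\log n=O(M^{2/(d-1)})$. There are only $\mathrm{poly}(M)$ distinct inputs, so $\Gamma([n])\le\mathrm{poly}(M)$. This is negligible compared with $\Theta$.

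**Step 3: YES instances have small value.** Take a bipartition $\mathrm{val}(a)\in\{0,1\}$ with at most $u$ uncut edges. On an edge $(a,b)$, set $\mathrm{val}(p_j)=(-1)^{d-j}\mathrm{val}(b)$ for $j\ge1$. Give the edge point the value $-\mathrm{val}(a)+(-1)^d\mathrm{val}(b)$.

The values on each line then sum to zero. The edge point has value $\pm1$ exactly when the edge is cut. Discarding all groups that disagree with these values removes at most $k$ observations.

We now interpolate the remaining observations. Let $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$. For a line $\gamma$ with direction $i(\gamma)$ and fixed coordinates $c_\gamma$, define

$$g_\gamma(t)=\sum_z\mathrm{val}(z)\operatorname{sinc}(G(t-t_z)).$$

Here $z$ runs over the two nodes of $\gamma$ and its edge point, if any, and $t_z$ is the free coordinate of $z$. With $\deg p$ the number of lines through the node $p$, set

$$f(x)=\sum_\gamma g_\gamma(x_{i(\gamma)})\prod_{j\ne i(\gamma)}\operatorname{sinc}(x_j-c_{\gamma,j})-\sum_p(\deg p-1)\,\mathrm{val}(p)\prod_{j}\operatorname{sinc}(x_j-p_j),$$

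where subscripts on $x$ and $p$ now denote coordinates.

Restrict $f$ to a line $\gamma$, with free coordinate $t$. The term of another line vanishes there unless the two lines share a node $p$. In that case it equals $\mathrm{val}(p)\operatorname{sinc}(t-t_p)$. The second sum cancels exactly these contributions. So $f=g_\gamma$ on $\gamma$, and $f$ fits every retained observation exactly.

The transform $\hat g_\gamma(\xi)=G^{-1}\sum_z\mathrm{val}(z)e^{-\mathrm i\xi t_z}$ is supported on $[-\xi_1,\xi_1]$. It vanishes at $\pm\xi_1$, because each $Gt_z$ is even and the values sum to zero. Its derivative is at most $4q/G=2/C_2$ in magnitude. Using $\xi^2\le\xi_1|\xi|$ and substituting $s=\xi_1-|\xi|$, we get

$$\int|\hat g_\gamma|^2e^{\xi^2/2}d\xi\le\frac{8}{C_2^2}\,e^{\xi_1^2/2}\int_0^\infty s^2e^{-\xi_1s/2}ds\le\frac{C\,\Theta}{C_2^2}.$$

Integer translates of sinc are orthonormal in $L^2$, and their frequencies lie in $[-\pi,\pi]$, where the weight in the norm is bounded. Treating the $d$ directions and the second sum separately gives $\|f\|^2\le CM\Theta/C_2^2+CM$. By (10), for large $M$,

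$$\mathrm{OPT}\le CM\Theta/C_2^2 . \tag{18}$$

**Step 4: Each line enforces its constraint.** Let $B_j=\binom P{P/2+j}\big/\binom P{P/2}$, and define

$$\lambda_\gamma(f)=\sum_{|j|\le P/2}(-1)^jB_j\,f(x_{\gamma,j}).$$

We claim that every $f$ in the Hilbert space satisfies

$$\sum_\gamma\lambda_\gamma(f)^2\le C\|f\|^2/\Theta . \tag{19}$$

Let $Z\sim N(0,1)$. By the binomial theorem and $\binom P{P/2}\ge2^P/\sqrt{2P}$, the squared norm of the functional $\lambda_\gamma$ is

$$V=\mathbb E\Big|\sum_j(-1)^jB_je^{\mathrm iZj/G}\Big|^2\le2P\;\mathbb E\sin^{2P}\!\Big(\frac Z{2G}\Big).$$

At $|Z|=\xi_1-s$ with $0\le s\le\xi_1$, the integrand is $\cos^{2P}(s/(2G))\le e^{-G^2s^2/4}$. The normal density there is at most $e^{-\xi_1^2/2+\pi Gs}$. This range thus contributes at most $Ce^{-\xi_1^2/2}/G$ to the expectation. The range $|Z|>\xi_1$ obeys the same bound, by the Gaussian tail inequality. Hence $V\le C/\Theta$.

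For parallel lines, the functionals have inner products $Ve^{-|c_\gamma-c_{\gamma'}|^2/2}$. The $c_\gamma$ are distinct integer vectors, so this Gram matrix has norm at most $CV$. Summing over the $d$ directions proves (19).

**Step 5: NO instances have large value.** Suppose that $n-|S|\le(1+\tau)k$ and $Q(S)\le c_1M\Theta$, with $c_1\le1$ to be chosen. Let $f$ attain (10).

Call a group *alive* if at least $\tau W$ of its observations are retained, and *dead* otherwise. Every anchor retains at least $k\ge W$ observations. At every anchor and every alive group, the squared residual is therefore at most

$$M\Theta/(\tau W)\le e^{-\xi_1^2/3}.$$

In particular, each site has at most one alive group. Call a site dead if it has none. There are at most $(1+\tau)(N+u)/(1-\tau)$ dead groups. Since $N+u\le4M$, the number of dead sites is at most

$$\frac{(1+\tau)(N+u)}{1-\tau}-N\le u+\frac{\alpha M}8 .$$

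Fix a small $\theta>0$, depending only on $d$. Call a line *bad* if $|\lambda_\gamma(f)|>\theta$. By (19), we can choose $c_1$, independently of $C_2$, so that at most $\alpha M/8$ lines are bad.

Consider an edge $(a,b)$ with no dead site and no bad line. The anchors contribute at most $(P+1)e^{-\xi_1^2/6}$ to each $\lambda_\gamma(f)$, which tends to zero as $M\to\infty$. Nodes and edge points have even indices $j\le Gq$. For large $C_2$, their coefficients satisfy

$$1\ge B_j\ge1-2j^2/P\ge1-\frac1{2C_2^2}\ge1-\theta .$$

Going backwards along the path from $x_b$, we get $f(p_j)=(-1)^{d-j}f(x_b)+O_d(\theta)$ for $j\ge1$. The first line then gives

$$f(\text{edge point})=-f(x_a)+(-1)^df(x_b)+O_d(\theta).$$

The three function values are within $e^{-\xi_1^2/6}$ of their alive responses, which are integers. For small $\theta$, those responses therefore satisfy the relation exactly. The response at the edge point is odd, so the responses at $a$ and $b$ differ.

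Place each vertex that is not dead on the side given by its alive response. Then place the dead vertices one at a time, each leaving at most one edge to an already placed neighbor uncut. This is possible because degrees are at most three.

The number of uncut edges is at most the number of dead sites plus the number of bad lines, hence at most $u+\alpha M/4$. This is impossible for a NO instance on the event of Step 1. In that case, every admissible $S$ satisfies

$$F(S)\ge Q(S)>c_1M\Theta . \tag{20}$$

**Step 6: Conclusion.** Choose $C_2$ so large that $C_*$ times the bound in (18) is less than $c_1M\Theta/2$. Run the assumed algorithm, check the size of its output, and evaluate $F(S)$ to constant relative accuracy. By (18) and (20), this distinguishes YES from NO with bounded error.

Since $d\ge4$, constructing the instance and evaluating $F$ take time $\mathrm{poly}(n)=2^{o(M)}$. Since $(\log n)^{(d-1)/2}=O(M)$, the total time is below $2^{c_0M}$ for small $c$. This contradicts (H). ∎

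Repeated inputs are not essential. Moving each input by at most $n^{-3}$ changes $K$ by $O(n^{-2})$ in norm. This changes $Q$ by a factor $1+o(1)$ and $\Gamma$ by $o(1)$, so Theorem 3 also holds for distinct inputs.
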